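# Exact Minimax Estimation of Large Graphical Models using the $L_{1,2}$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Structured Graphical Lasso (SGLASSO) of Chiong and Moon estimates a $p\times p$ precision matrix from $T$ observations by penalizing its squared $L_{1,2}$ norm. Their theory takes $p$ fixed and the tuning parameter equal to $\lambda_0/\sqrt T$. We ask whether the estimator must be retuned when the network is large. We show that if $p/\sqrt T\to\infty$ and $\log p=o(\sqrt T)$, then for every $\lambda_0>0$ it is asymptotically minimax, including the constant, over networks with bounded weighted degrees under symmetrized Kullback–Leibler loss. It adapts to the size of the network, to the degree bounds, and to unknown unequal variances. It does so by adding false links until its effective penalty reaches the minimax threshold. As a result, its estimated degrees measure the variances of the nodes rather than their true degrees. For independent standardized variables, consistency breaks down exactly at $\log p=\lambda_0\sqrt T$.

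## 1. Introduction

A Gaussian graphical model links variables $i$ and $j$ when the entry $\Omega_{0,ij}$ of their precision matrix is non-zero. The usual estimator, the Graphical Lasso (GLASSO), penalizes the sum of the weighted degrees $\sum_j|\Omega_{ij}|$. Chiong and Moon (2018) proposed SGLASSO, which penalizes the sum of their squares. For fixed $p$ and $\sqrt T\lambda\to\lambda_0$, they proved that SGLASSO is asymptotically equivalent to an infeasible GLASSO with penalty $\lambda(d_i+d_j)$ on entry $(i,j)$, where $d_i$ is the true weighted degree.

On a large network, a penalty of order $1/\sqrt T$ looks too small, because a fixed fraction of the errors in the sample covariances exceed it. The standard remedy is to multiply it by a constant times $\sqrt{\log p}$. But SGLASSO has a feedback that GLASSO lacks. Its penalty depends on the *estimated* degrees, so every false link makes the next one more expensive. This paper asks where that feedback stops.

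It stops at the minimax threshold. Let
$$\tau=\sqrt{\frac{2\log(p/\sqrt T)}{T}},$$
and let $\sigma_i^2$ be the variance of variable $i$. Whatever the value of $\lambda_0$, the effective penalty on entry $(i,j)$ settles, in mean square, at $\tau(\sigma_i^2+\sigma_j^2)/2$.

Our main finding concerns the class of networks in which node $i$ has variance at most $v_i$ and links of total weight at most $M_i$. The minimax risk over this class is asymptotically
$$\tau\sum_{i=1}^p v_iM_i,$$
and SGLASSO attains it without being given $\tau$, $v_i$ or $M_i$. We need no irrepresentability condition and no bound on the number of links. The infeasible GLASSO, although it knows the true degrees, has a risk that is larger by a diverging factor.

Section 2 sets up the problem and gives a motivating example. Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

### 1.1. Related literature

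Rates for GLASSO with growing $p$ are due to Rothman et al. (2008) and Ravikumar et al. (2011). Cai, Liu and Zhou (2016) obtain adaptive minimax rates when the rows of $\Omega_0$ lie in $\ell_q$ balls with $q<1$. The estimators of Sun and Zhang (2013) and Liu and Wang (2017) adapt to unknown noise levels. All of these results hold up to constant factors and use a tuning parameter of order $\sqrt{\log p/T}$. We are not aware of an earlier exact constant for precision matrices with bounded weighted degrees.

The closest exact results concern independent normal means. Donoho and Johnstone (1994) found the minimax risk over $\ell_q$ balls. Our $\tau$ is their threshold for $q=1$, and our lower bound adapts their prior with spikes just below the threshold. Abramovich et al. (2006) attain the constant adaptively by controlling the false discovery rate, and Su and Candès (2016) prove exact adaptive minimaxity of SLOPE in sparse regression. Both procedures are built from Gaussian quantiles, whereas SGLASSO contains no such input. Deswarte and Lecué (2018) design functions of the $\ell_1$ norm that give minimax rates in regression.

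In regression, the $L_{1,2}$ penalty is called the exclusive lasso (Zhou, Jin and Hoi, 2010; Campbell and Allen, 2017). The recent bounds of Chew et al. (2026) assume that the tuning parameter dominates the noise, which is not the case here.

## 2. Setup

We observe independent $\mathbf X_1,\dots,\mathbf X_T\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^p$. Put $\Omega_0=\Sigma_0^{-1}$, $\sigma_i^2=\Sigma_{0,ii}$ and $\hat\Sigma=T^{-1}\sum_t\mathbf X_t\mathbf X_t^\top$.

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $A^-$ for $A$ with its diagonal set to zero. The Euclidean norm of a vector is $|x|$. Let
$$d_i(A)=\sum_j|A_{ij}|,\qquad \|A\|_{1,2}^2=\sum_i d_i(A)^2 .$$

For $\lambda=\lambda_T>0$, the SGLASSO estimator is
$$\hat\Omega=\operatorname*{argmax}_{\Omega\succ0}\big\{\log\det\Omega-\langle\hat\Sigma,\Omega\rangle-\lambda\|\Omega\|_{1,2}^2\big\}.\tag{2.1}$$
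Write $d_i=d_i(\Omega_0)$, $d_i^-=d_i(\Omega_0^-)$, $\hat d_i=d_i(\hat\Omega)$ and $\hat W=\hat\Omega^{-1}$. The maximizer exists, is unique, and satisfies
$$\hat W_{ij}-\hat\Sigma_{ij}=\lambda(\hat d_i+\hat d_j)S_{ij},\tag{2.2}$$
where $|S_{ij}|\le1$, and $S_{ij}=\operatorname{sign}\hat\Omega_{ij}$ when $\hat\Omega_{ij}\ne0$. We call $\lambda(\hat d_i+\hat d_j)$ the effective penalty.

Chiong and Moon evaluate estimators by $KL(\Omega,\Omega_0)=\langle\Sigma_0,\Omega\rangle-\log\det(\Sigma_0\Omega)-p$. Our main loss is its symmetrization,
$$J(\Omega,\Omega_0)=KL(\Omega,\Omega_0)+KL(\Omega_0,\Omega)=\langle\Sigma_0-\Omega^{-1},\,\Omega-\Omega_0\rangle.\tag{2.3}$$

For an arbitrary fixed $\kappa\ge2$, the parameter space is
$$\mathcal P_\kappa=\{\Omega_0:\ \kappa^{-1}I\preceq\Omega_0\preceq\kappa I,\ \ \|\Omega_0^-\|_{1,2}\le\kappa\sqrt p\}.$$
Only the mean square of the degrees is bounded, so hubs are allowed.

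### 2.1. Motivating example

The following calculation is heuristic and is not used in the proofs. Take $\Omega_0=I$ and $\lambda=\lambda_0/\sqrt T$, and suppose that every entry faces the effective penalty $t/\sqrt T$. The estimated links then resemble soft-thresholded noise. With $Z$ standard normal, (2.2) suggests
$$t=2\lambda_0\Big(1+\frac p{\sqrt T}\,\mathbb E(|Z|-t)_+\Big).$$

For fixed $p$ the solution tends to $2\lambda_0$, as in Chiong and Moon. When $p/\sqrt T\to\infty$, the Gaussian tail takes over and $t\sim\sqrt{2\log(p/\sqrt T)}$ for every $\lambda_0$. At $p/\sqrt T=1000$, raising $\lambda_0$ from $1/4$ to $1$ moves $t$ only from about $2.5$ to about $3.1$. The limiting formula gives $3.7$, so convergence is slow.

## 3. Theoretical properties

Limits are taken as $T\to\infty$ with $p=p_T$, and remainders are uniform over $\mathcal P_\kappa$. Put
$$L=\log(p/\sqrt T),\qquad \tau=\sqrt{2L/T},\qquad m=\tau/\lambda .$$

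**Assumption 1.** $\Omega_0\in\mathcal P_\kappa$, $\ p/\sqrt T\to\infty$ and $\log p=o(T)$.

**Assumption 2.** $m\to\infty$ and $m\,(\tau+L^{-1}\log L)\to0$.

The leading case is the fixed-$p$ tuning $\sqrt T\lambda\to\lambda_0\in(0,\infty)$. Then $m\sim\sqrt{2L}/\lambda_0$, so Assumption 2 holds for every $\lambda_0$ as soon as $\log p=o(\sqrt T)$. In the rest of the range of Assumption 1, it holds whenever $m$ diverges slowly enough.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\Big[J(\hat\Omega,\Omega_0)+\lambda\sum_i\Big(\hat d_i-\frac{m\sigma_i^2}{2}\Big)^2+\frac\tau2\sum_{i,j}(\sigma_i-\sigma_j)^2|\hat\Omega_{ij}|\Big]\le\tau\sum_i\sigma_i^2d_i^-+o(p\tau).\tag{3.1}$$

The right side is $O(p\tau)$, and each term on the left gives a separate conclusion. The first bounds the risk. The second gives
$$\frac1p\,\mathbb E\sum_i\Big(\frac{\lambda\hat d_i}{\tau}-\frac{\sigma_i^2}{2}\Big)^2=O(1/m),\tag{3.2}$$
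which identifies the effective penalty as $\tau(\sigma_i^2+\sigma_j^2)/2$.

The third term locates the false links. The estimated links have total weight of order $pm$, against $O(p)$ for the true links. For fixed $\delta>0$, pairs with $|\sigma_i-\sigma_j|\ge\delta$ carry expected weight only $O(p)$. Almost all of the estimated weight therefore joins nodes of similar variance.

The next result shows that no estimator improves on the risk bound in the worst case. For $v_i\in[2/\kappa,\kappa/2]$ and $M_i\in[0,\kappa]$, which may depend on $T$, define
$$\mathcal G(v,M)=\{\Omega_0\in\mathcal P_\kappa:\ \sigma_i^2\le v_i\text{ and }d_i^-\le M_i\text{ for all }i\}.$$

**Theorem 2.** *Under Assumption 1, with the infimum over all positive definite estimators,*
$$\inf_{\tilde\Omega}\sup_{\Omega_0\in\mathcal G(v,M)}\mathbb E\,J(\tilde\Omega,\Omega_0)=\tau\sum_iv_iM_i+o(p\tau).\tag{3.3}$$
*Under Assumption 2, the maximum risk of SGLASSO has the same expansion, simultaneously for all $(v,M)$. Under the loss $KL$, the minimax risk is at least $\frac12\tau\sum_iv_iM_i-o(p\tau)$.*

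In particular, fix $0<M\le\kappa$ and consider the $L_{1,2}$ ball
$$\{\Omega_0\in\mathcal P_\kappa:\ \max_i\sigma_i\le1,\ \|\Omega_0^-\|_{1,2}\le M\sqrt p\}.$$
Its minimax risk and the maximum risk of SGLASSO are both
$$(1+o(1))\,Mp\sqrt{2\log(p/\sqrt T)/T}.$$
The upper bound follows from (3.1) and the Cauchy–Schwarz inequality, and the lower bound from (3.3). Since $KL\le J$, SGLASSO is also asymptotically within a factor of two of the minimax risk under $KL$.

We now compare with estimators that lack the feedback. For non-random $w_i>0$, let $\hat\Omega_w$ be the GLASSO with penalty $\sum_{i,j}(w_i+w_j)|\Omega_{ij}|$.

**Proposition 1.** *Suppose that Assumption 1 holds and that $2\sum_iw_i\sigma_i^2\le(1-\delta)\tau\sum_i\sigma_i^4$ for a fixed $\delta>0$. Then $\mathbb E\,J(\hat\Omega_w,\Omega_0)/(p\tau)\to\infty$.*

With unit variances, ordinary GLASSO thus loses even the minimax rate if its penalty is $0.99\,\tau$. The infeasible GLASSO of Chiong and Moon has $w_i=\lambda d_i$, which meets the condition under Assumption 2. The ratio of its risk to that of SGLASSO diverges along every sequence in $\mathcal P_\kappa$.

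Finally, the restriction $\log p=o(\sqrt T)$ in the leading case cannot be relaxed to $O(\sqrt T)$.

**Proposition 2.** *Let $\sqrt T\lambda\to\lambda_0$ and $\log p/\sqrt T\to\gamma$, with $\lambda_0,\gamma\in(0,\infty)$.*

*(a) If $\gamma>\lambda_0$ and $\Omega_0\in\mathcal P_\kappa$ has all $\sigma_i=1$, then $\liminf p^{-1}\mathbb E\,J(\hat\Omega,\Omega_0)>0$.*

*(b) If $\gamma<\lambda_0$ and $\Omega_0=I$, then $p^{-1}\mathbb E\,J(\hat\Omega,\Omega_0)\to0$.*

The usual proof of a risk bound compares $\hat\Omega$ with $\Omega_0$. Here that loses the factor $m$, because the false links dominate the penalty. We compare $\hat\Omega$ instead with $\Omega_0-N$, where $N$ is an explicit network of false links. It is built to have the degrees predicted by (3.2), to fit the noise almost optimally, and to have vanishing operator norm. The terms of order $pm\tau$ then cancel.

## 4. Concluding remarks and policy implications

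Squaring the degrees gives a penalty that calibrates itself. For estimating the joint distribution of a large system with many weak dependencies, the fixed-$p$ tuning of SGLASSO is already minimax to first order.

The same mechanism calls for caution in reading the estimated graph. Under Assumptions 1 and 2, ranking firms by estimated weighted degree ranks them, to first order, by variance. Volatile firms appear as a tightly linked group even when all firms are independent. Such a ranking is not by itself evidence of systemic importance. This is a statement about large networks and does not cover the ten-firm illustration of Chiong and Moon.

We do not claim that SGLASSO beats a correctly tuned GLASSO on standardized data, or that it is optimal for graphs with few links. The exact constant under the one-sided loss $KL$ is also left open.

## Appendix A. Proofs

Assumption 1 is in force and $T$ is large. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise. Put $\Xi=\hat\Sigma-\Sigma_0$. Let $\eta$ be a deterministic sequence with
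$$\eta\to0,\qquad \eta/(\tau+L^{-1}\log L)\to\infty.\tag{A.1}$$
Then $\eta\ge\max(\tau,1/L)$, and $e^{\eta L}$ outgrows every power of $L$. Moreover,
$$\log p=o(T\tau\eta).\tag{A.2}$$
Indeed, $\log p=L+\frac12\log T$, while $L/(T\tau\eta)=\tau/(2\eta)$ and $T\tau\eta\ge\max(2L,\sqrt{2T/L})\ge T^{1/3}$.

If symmetric matrices $P,P'$ have orthonormal eigenpairs $(\mu_k,\alpha_k)$ and $(\nu_l,\beta_l)$, then
$$\|P-P'\|_F^2=\sum_{k,l}(\alpha_k^\top\beta_l)^2(\mu_k-\nu_l)^2.\tag{A.3}$$
We write $h(x)=x+x^{-1}-2$.

**Lemma 1.** *Let $\kappa^{-1}I\preceq\Omega_0\preceq\kappa I$, where $\kappa=1$ is allowed, and let $\Omega\succ0$. If $B$ is symmetric and $\|B\|\le\epsilon/\kappa$, then $|\langle B,\Omega-\Omega_0\rangle|$ and $|\langle B,\Omega^{-1}-\Sigma_0\rangle|$ are both at most*
$$\epsilon J(\Omega,\Omega_0)+\kappa^2\|B\|_F^2/\epsilon.$$

*Proof.* For $|b|\le1$ and $\mu>0$,
$$b(\mu-1)-h(\mu)\le2-b-2\sqrt{1-b}=(1-\sqrt{1-b})^2\le b^2.$$
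Let $\mu_k$ be the eigenvalues of $P=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$, so that $J=\sum_kh(\mu_k)$. Let $b_k$ be the diagonal entries of $\pm\Omega_0^{1/2}B\Omega_0^{1/2}/\epsilon$ in an eigenbasis of $P$. Then $|b_k|\le1$, $\sum_kb_k^2\le\kappa^2\|B\|_F^2/\epsilon^2$, and $\pm\langle B,\Omega-\Omega_0\rangle=\epsilon\sum_kb_k(\mu_k-1)$. This gives the first bound. The second follows because $J(\Omega,\Omega_0)=J(\Omega^{-1},\Sigma_0)$. ∎

The next lemma shows that the noise above the threshold is negligible. Put $u_i=(1+3\eta)\tau\sigma_i^2/2$, and define
$$R_{ii}=\Xi_{ii}+2u_i,\qquad R_{ij}=\operatorname{sign}(\Xi_{ij})\big(|\Xi_{ij}|-(1+3\eta)\tau\sigma_i\sigma_j\big)_+\quad(i\ne j).$$

**Lemma 2.** *With probability at least $1-p^{-20}$, we have $\|R\|\le o(1)$ and $\|R\|_F^2\le o(p\tau)$, where the bounds are deterministic.*

*Proof.* Let $x_j\in\mathbb R^T$ hold the observations of variable $j$. Fix $i$ and write $x_j=(\Sigma_{0,ij}/\sigma_i^2)x_i+e_j$, where $(e_j)_j$ is independent of $x_i$. With $r=|x_i|/(\sigma_i\sqrt T)$ and $g_j=x_i^\top e_j/|x_i|$,
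$$\Xi_{ij}=\Sigma_{0,ij}(r^2-1)+r\sigma_ig_j/\sqrt T.$$
The vector $g$ is centered Gaussian with covariance $\preceq\Sigma_0$.

The function
$$\phi(g)=\Big(\sum_j\big(|g_j|-(1+\eta)\sqrt{2L}\,\sigma_j\big)_+^2\Big)^{1/2}$$
is 1-Lipschitz. Since $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge 0$,
$$\mathbb E\phi^2\le\kappa pe^{-(1+2\eta)L}\le\kappa\sqrt TL^{-2}.$$
By Gaussian and chi-square concentration, with probability at least $1-p^{-21}$,
$$\phi^2\le C(\sqrt TL^{-2}+\log p),\qquad|r^2-1|\le C\sqrt{\log p/T}=o(\eta).$$

On this event $r(1+\eta)\le1+2\eta$. Hence $t_{ij}=(|\Xi_{ij}|-(1+2\eta)\tau\sigma_i\sigma_j)_+$ satisfies, by (A.2),
$$\sum_jt_{ij}^2\le C(r^2-1)^2+C\phi^2/T=o(\tau\eta).$$
For $j\ne i$,
$$|R_{ij}|=(t_{ij}-\eta\tau\sigma_i\sigma_j)_+\le\min\{t_{ij},\ \kappa t_{ij}^2/(\eta\tau)\}.$$
Also $R_{ii}^2\le C(\log p/T+\tau^2)=o(\tau)$. Thus $d_i(R)=o(1)$ and $\sum_jR_{ij}^2=o(\tau)$. Take a union bound over $i$ and use $\|R\|\le\max_id_i(R)$. ∎

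We also need a form of the inequality of Rudelson (1999).

**Lemma 3.** *Let $Y_1,\dots,Y_q$, $q\le p$, be i.i.d. in a separable Hilbert space, with $|Y_i|^2\le\beta$ and $\|\mathbb E\,Y_i\otimes Y_i\|\le\alpha$. With probability at least $1-p^{-30}$,*
$$\Big\|\sum_iY_i\otimes Y_i\Big\|^{1/2}\le e^{15/L}\big(\sqrt{q\alpha}+C\sqrt{\beta L\log p}\big).$$

*Proof.* For symmetric $n\times n$ matrices $B_i$, independent uniform signs $\varepsilon_i$ and $r\ge1$, Theorem 1 of Oliveira (2010) gives
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|^r\Big)^{1/r}\le C\big(\sqrt{\log 2n}+\sqrt r\big)\Big\|\sum_iB_i^2\Big\|^{1/2}.$$
Let $V=\|\sum_iY_i\otimes Y_i\|$, $r=L\log p$ and $\nu=(\mathbb EV^r)^{1/r}$. Symmetrize, and apply the inequality conditionally to $B_i=Y_i\otimes Y_i$ on the span of the $Y_i$. As $B_i^2\preceq\beta B_i$, we obtain $\nu\le q\alpha+C\sqrt{r\beta\nu}$. Hence $\sqrt\nu\le\sqrt{q\alpha}+C\sqrt{r\beta}$. By Markov's inequality, $\Pr(V>e^{30/L}\nu)\le p^{-30}$. ∎

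The last lemma constructs the false links. Step 3 follows the conditioning method for kernel matrices of Kaushik, Romberg and Muthukumar (2025) and Fernandez and Zhu (2026). Related bounds for geometric graphs are in Liu et al. (2023).

**Lemma 4.** *There is a random symmetric matrix $A$ that always satisfies*
$$d_i(A)\le(1+\eta)\sigma_i^2,\qquad\|A\|\le(1+o(1))\tau\max_i\sigma_i^2+CL^{-4},\qquad\|A\|_F^2\le Cp\tau L^{-10},$$
*and for which*
$$\mathbb E\langle\Xi,A\rangle\ge\tau\sum_i\sigma_i^4-Cp\tau\eta.$$

*Proof.* **Step 1: blocks of nearly independent nodes.** Let $\ell=\lceil L\rceil$ and $q=\lfloor p/\ell^4\rfloor$. Cut $[\kappa^{-1/2},\kappa^{1/2}]$ into $\ell$ equal intervals and group the nodes by the interval containing $\sigma_i$. Discard groups with fewer than $p/\ell^2$ nodes. Split each remaining group uniformly at random into blocks of size $2q$, discarding the remainder. At most $3p/\ell$ nodes are discarded in all.

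Two given nodes share a block with probability at most $2/\ell^2$, and $\|\Sigma_0\|_F^2\le\kappa^2p$. We can therefore fix a partition whose block covariance matrices $\Sigma_b$ satisfy $\sum_b\|\Sigma_b^-\|_F^2\le Cp/\ell^2$.

In block $b$, let $G=\Sigma_b^{1/2}$ and $s_b=\min_{i\in b}\sigma_i$. By (A.3), $\|G-\operatorname{diag}(\sigma_i)\|_F\le\sqrt\kappa\,\|\Sigma_b^-\|_F$. Since $|\sigma_i-s_b|\le C/\ell$, the Cauchy–Schwarz inequality gives
$$\sum_b\sum_{i\in b}|G_{ii}-s_b|\le Cp/\ell.\tag{A.4}$$
The $T\times2q$ data matrix of the block equals $(z_i)_{i\in b}\,G$, where the columns $z_i$ are independent $\mathcal N(0,I_T)$. Put $y_i=z_i/|z_i|$, and split the block into halves $\mathcal I,\mathcal J$ of size $q$. We will not need independence across blocks.

**Step 2: the links.** Let
$$f(x)=\operatorname{sign}(x)\,1\{(1-\eta)\tau\le|x|\le\tau\},\qquad\rho=\mathbb Ef(y_i^\top y_j)^2\ \ (i\neq j),\qquad k=q\rho.$$
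In each block let $F=(f(y_i^\top y_j))_{i\in\mathcal I,j\in\mathcal J}$, and set $A^0_{ij}=A^0_{ji}=s_b^2F_{ij}/k$. All other entries of $A^0$ are zero.

The density of $y_i^\top y_j$ is at least $c\sqrt T(1-x^2)^{T/2}$. On the interval $[(1-\eta)\tau,(1-\eta/2)\tau]$ we have $1-x^2\ge1-\eta/2$, and so
$$(1-x^2)^{T/2}\ge\exp\Big(-\frac{Tx^2}{2(1-x^2)}\Big)\ge e^{-(1-\eta/2)L}.$$
Using $p=\sqrt Te^L$, we get
$$k\ge c\sqrt TL^{-5}e^{\eta L/2}\ge\sqrt TL^{10}\ge L^9\log p.\tag{A.5}$$

The number of non-zero entries in a row or column of $F$ is binomial with mean $k$. It exceeds $(1+\eta)k$ with probability at most $e^{-\eta^2k/3}\le p^{-30}$. If this happens for no row or column, then $d_i(A^0)\le(1+\eta)\sigma_i^2$ and $\|A^0\|_F^2\le Cp/k\le Cp\tau L^{-10}$.

**Step 3: the operator norm.** Let $\mathcal K$ be the integral operator with kernel $f(y^\top z)$ on $L^2$ of the uniform distribution on the unit sphere of $\mathbb R^T$. By the Funk–Hecke formula its eigenvalues are $\mathbb E[f(x)P_n(x)]$, $n\ge0$, where $x=y_i^\top y_j$. Here $P_n$ is the Gegenbauer polynomial normalized by $P_n(1)=1$. It has the Laplace representation
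$$P_n(x)=\mathbb E_\zeta\big(x+\mathrm i\sqrt{1-x^2}\,\zeta\big)^n,$$
with $\zeta$ a coordinate of a uniform unit vector in $\mathbb R^{T-1}$. Both facts are in Atkinson and Han (2012, Chapter 2).

The eigenvalue for $n=0$ vanishes because $f$ is odd. The base of the power has modulus at most one, so $|P_n(x)|\le|x|+(T-1)^{-1/2}$ for $n\ge1$. As $\tau\sqrt T\to\infty$, it follows that $\|\mathcal K\|\le(1+o(1))\rho\tau$.

Apply Lemma 3 to the functions $Y_i=f(y_i^\top\,\cdot\,)$, $i\in\mathcal I$. They have $|Y_i|^2=\rho$ and $\mathbb E\,Y_i\otimes Y_i=\mathcal K^2$. Outside the exceptional event, their Gram matrix $\Gamma$ satisfies
$$\|\Gamma\|^{1/2}\le(1+o(1))\sqrt q\,\rho\tau+C\sqrt{\rho L\log p}.$$

Given $(y_i)_{i\in\mathcal I}$, the columns of $F$ are i.i.d. with second moment matrix $\Gamma$. Replace by zero any column with more than $2k$ non-zero entries. This keeps the second moment matrix $\preceq\Gamma$, and changes nothing on the event of Step 2. A second application of Lemma 3, together with (A.5), gives
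$$\|F\|/k\le(1+o(1))\tau+C\sqrt{L\log p/k}\le(1+o(1))\tau+CL^{-4}.$$

Over all blocks, the exceptional events of Steps 2 and 3 have total probability at most $p^{-20}$. Set $A=0$ on their union and $A=A^0$ otherwise. The three norm bounds follow.

**Step 4: the fit to the noise.** Fix $i\in\mathcal I$ and $j\in\mathcal J$. We have $\hat\Sigma_{ij}=T^{-1}\sum_{a,a'}G_{ai}G_{a'j}z_a^\top z_{a'}$. The entry $F_{ij}$ is odd in each of $z_i$ and $z_j$. Therefore $\mathbb EF_{ij}=0$, and $\mathbb E[z_a^\top z_{a'}F_{ij}]=0$ unless $\{a,a'\}=\{i,j\}$.

Lengths and directions are independent, and $(\mathbb E|z_i|)^2\ge T-1$ by the Gaussian Poincaré inequality. Hence
$$\mathbb E[\Xi_{ij}F_{ij}]=(G_{ii}G_{jj}+G_{ij}^2)\,\frac{(\mathbb E|z_i|)^2}{T}\,\mathbb E[y_i^\top y_jF_{ij}]\ge(1-2\eta)\tau\rho\,G_{ii}G_{jj}.$$
Summing, and using (A.4) and $0<G_{ii}\le\sqrt\kappa$,
$$\mathbb E\langle\Xi,A^0\rangle\ge(1-2\eta)\tau\sum_b\frac{2s_b^2}{q}\sum_{i\in\mathcal I}G_{ii}\sum_{j\in\mathcal J}G_{jj}\ge(1-2\eta)\tau\Big(\sum_b2qs_b^4-\frac{Cp}{\ell}\Big).$$
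By Step 1, $\sum_b2qs_b^4\ge\sum_i\sigma_i^4-Cp/\ell$, and $1/\ell\le\eta$. The entries of $A^0$ are bounded, so by Cauchy–Schwarz, replacing $A^0$ by $A$ changes the expectation by $O(p^{-8})$. This is negligible, since $p\tau\eta\ge p/T\ge1/p$. ∎

### A.1. Proof of Theorem 1

By Assumption 2, the choice $\eta=\{(\tau+L^{-1}\log L)/m\}^{1/2}$ satisfies (A.1) and $m\eta\to0$. Write $J=J(\hat\Omega,\Omega_0)$ and
$$\Delta=\hat\Omega-\Omega_0,\qquad N=\frac m2A,\qquad n_i=\frac{u_i}\lambda,\qquad Q=\frac\tau2\sum_{i,j}(\sigma_i-\sigma_j)^2|\hat\Omega_{ij}|.$$
Lemma 4 gives $d_i(N)\le n_i$, so $\|\Omega_0-N\|_{1,2}\le|d+n|$.

The matrix $\hat W-\hat\Sigma$ is a subgradient of the penalty at $\hat\Omega$. Hence
$$\lambda|d+n|^2\ge\lambda|\hat d|^2+\langle\hat W-\hat\Sigma,\ \Omega_0-N-\hat\Omega\rangle.$$
By (2.3), this reads
$$J+\lambda|\hat d|^2\le\lambda|d+n|^2-\langle\Xi,\Delta\rangle-\langle\Xi,N\rangle+\langle\hat W-\Sigma_0,N\rangle.\tag{A.6}$$

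The matrix $H=\Xi-R$ has $H_{ii}=-2u_i$, and $|H_{ij}|\le|\Xi_{ij}|$ for $i\ne j$. For all $i,j$,
$$|H_{ij}|\le(1+3\eta)\tau\sigma_i\sigma_j\le u_i+u_j-\tfrac\tau2(\sigma_i-\sigma_j)^2.$$
Therefore
$$-\langle H,\Delta\rangle\le2\sum_iu_i\hat d_i-Q-2\sum_iu_i\Omega_{0,ii}+\sum_{i\ne j}|\Xi_{ij}\Omega_{0,ij}|.$$
Insert this in (A.6) and complete the square in $\hat d$. We obtain
$$\Psi:=J+\lambda|\hat d-n|^2+Q\le U-\langle R,\Delta\rangle+\langle\hat W-\Sigma_0,N\rangle,\tag{A.7}$$
where
$$U=2\lambda|n|^2-\langle\Xi,N\rangle+2\sum_iu_id_i^-+\lambda|d|^2+\sum_{i\ne j}|\Xi_{ij}\Omega_{0,ij}|.$$

Now $2\lambda|n|^2=(1+3\eta)^2\frac{m\tau}{2}\sum_i\sigma_i^4$. By Lemma 4, this exceeds $\mathbb E\langle\Xi,N\rangle$ by at most $Cpm\tau\eta$. Since $|d|^2\le Cp$ and $\mathbb E\,\Xi_{ij}^2\le C/T$,
$$\mathbb EU\le\tau\sum_i\sigma_i^2d_i^-+Cp\,\big(m\tau\eta+\tau\eta+\lambda+T^{-1/2}\big).\tag{A.8}$$
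The last term is $o(p\tau)$.

Since $m\tau\to0$ and $m\le L$, Lemma 4 gives $\|N\|=o(1)$ and $\|N\|_F^2=o(p\tau)$. Fix $\epsilon\in(0,1/2)$. On the event of Lemma 2, apply Lemma 1 to the last two terms of (A.7):
$$(1-2\epsilon)\Psi\le U+o(p\tau).\tag{A.9}$$

It remains to treat the complement of that event. Pairing (2.2) with $\hat\Omega$ gives $2\lambda|\hat d|^2=p-\langle\hat\Sigma,\hat\Omega\rangle\le p$. Consequently,
$$2\lambda\sum_i\hat d_i\le p\sqrt{2\lambda},\qquad\operatorname{tr}\hat W\le\operatorname{tr}\hat\Sigma+p\sqrt{2\lambda}.\tag{A.10}$$
We have $p^{-2}\le\lambda\le1$, $m\tau=O(1)$ and $J\le\kappa(\operatorname{tr}\hat\Omega+\operatorname{tr}\hat W)$. So $\Psi$ and $U$ have $L^2$ norms $O(p^2)$, and the complement contributes $O(p^{-8})$ to their expectations.

Taking expectations in (A.9) and then letting $\epsilon\downarrow0$ yields
$$\mathbb E\Psi\le\tau\sum_i\sigma_i^2d_i^-+o(p\tau).$$
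Finally, $\lambda\sum_i(n_i-m\sigma_i^2/2)^2\le C\lambda p(m\eta)^2=o(p\tau)$. Since $\mathbb E\Psi=O(p\tau)$, Cauchy–Schwarz lets us replace $n_i$ by $m\sigma_i^2/2$ at a cost of $o(p\tau)$. ∎

### A.2. Proof of Theorem 2

Some $\lambda$ always satisfies Assumption 2, so the upper bounds follow from Theorem 1. For the lower bound we use the following result.

*Le, Levina and Vershynin (2017, Theorem 2.1).* Let a graph on $p$ nodes have independent edges with probabilities $p_{ij}$ and adjacency matrix $B$, and put $\bar d=p\max p_{ij}$. With probability at least $1-1/p$, the following holds for every set of at most $10p/\bar d$ nodes. If deleting the edges incident to the set leaves adjacency matrix $B'$ and maximal degree $d'$, then $\|B'-\mathbb EB\|\le C(\sqrt{\bar d}+\sqrt{d'})$.

**Step 1: the prior.** Fix $0<\epsilon<1/(2\kappa)$. The symbols $O$, $o$ and $\asymp$ may now depend on $\epsilon$.

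Round each $v_i$ and $M_i$ down to a multiple of $\epsilon$. This divides the nodes into at most $C\epsilon^{-2}$ cells, where cell $s$ has $q_s$ nodes and rounded values $(v_s,M_s)$. Keep only the cells with $q_s\ge\epsilon^3p$ and $M_s>0$. Then
$$\sum_sq_sv_sM_s\ge\sum_iv_iM_i-C\epsilon p.\tag{A.11}$$
If no cell is kept, the bound (A.13) below is trivial. Otherwise put
$$a=(1-2\epsilon)\tau,\qquad k_s=v_sM_s/\tau,\qquad\pi_s=(1-\epsilon)k_s/q_s.$$
Then $k_s\asymp1/\tau\to\infty$ and $\pi_s\asymp e^{-L}/\sqrt L$.

Independently for each pair in cell $s$, let $\xi_{ij}=\xi_{ji}$ equal $1$ or $-1$ with probability $\pi_s/2$ each, and $0$ otherwise. All other entries of $\xi$ are zero. Call a node of cell $s$ *overloaded* if it has more than $k_s$ links. Let $\Theta(\xi)$ be $a\xi$ with the rows and columns of overloaded nodes set to zero.

By Chernoff's bound, a node is overloaded with probability $o(\tau)$. So with probability tending to one there are $o(p\tau)$ such nodes. Apply the quoted theorem to the graphs of positive and of negative links. They have the same mean and $\bar d\asymp1/\tau$. Subtracting gives $\|\Theta(\xi)\|=O(\sqrt\tau)$ with probability tending to one.

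Let $\bar\Theta=\Theta(\xi)1\{\|\Theta(\xi)\|\le\epsilon\}$, and define
$$\Omega_0=D^{-1/2}(I+\bar\Theta)D^{-1/2},\qquad D=(1-\epsilon)\operatorname{diag}(v_i).$$
Then $\Sigma_0\preceq\operatorname{diag}(v_i)$ and $\Omega_0\preceq\kappa I$. A node of cell $s$ has at most $k_s$ links, each of weight at most $\tau/v_s$. Hence $d_i^-\le M_i$, and the prior is supported on $\mathcal G(v,M)$.

**Step 2: reduction to squared error.** Given an estimator $\tilde\Omega$, let $(\mu_k,\alpha_k)$ be the eigenpairs of $D^{1/2}\tilde\Omega D^{1/2}$ and $(\nu_l,\beta_l)$ those of $I+\bar\Theta$. Then
$$J(\tilde\Omega,\Omega_0)=\sum_{k,l}(\alpha_k^\top\beta_l)^2h(\mu_k/\nu_l).$$
Move each $\mu_k$ to the nearest point of $[1-\epsilon,1+\epsilon]$, and call the resulting matrix $I+\tilde\Theta$. It is a function of the data alone, and no term of the sum increases. Since $h(\mu/\nu)=(\mu-\nu)^2/(\mu\nu)$, (A.3) gives
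$$J(\tilde\Omega,\Omega_0)\ge(1+\epsilon)^{-2}\|\tilde\Theta-\bar\Theta\|_F^2.\tag{A.12}$$
For $KL$, the function $h$ is replaced by $x-1-\log x\ge(x-1)^2/\{2\max(1,x)^2\}$. This gives (A.12) with an extra factor $1/2$.

**Step 3: a single link cannot be detected.** Fix a pair $\{i,j\}$ in cell $s$, and let $\xi^0$ be $\xi$ with that pair set to zero. Call the pair *free* if $i$ and $j$ each have at most $k_s-1$ links in $\xi^0$ and $\|\Theta(\xi^0)\|\le\epsilon/2$. By Chernoff's bound, Step 1 and $\Pr(\xi^0\ne\xi)=\pi_s$, the pair is free with probability $1-o(1)$, uniformly over pairs.

Condition on a value of $\xi^0$ for which the pair is free. Then $\bar\Theta=\Theta(\xi^0)+\xi_{ij}V$, where $V$ has entries $a$ at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $P_0,P_\pm$ be the laws of the data for $\xi_{ij}=0,\pm1$, and let $\Lambda_\pm=dP_\pm/dP_0$. Split the prior mass of $P_0$ equally between the two signs, and minimize each quadratic pointwise. This gives
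$$\mathbb E\big[(\tilde\Theta_{ij}-\bar\Theta_{ij})^2\mid\xi^0\big]\ge\frac{a^2\pi_s}{2}\sum_\pm\mathbb E_\pm\Big[\Big(1+\frac{\pi_s\Lambda_\pm}{1-\pi_s}\Big)^{-1}\Big].$$

Under $P_\pm$, let $b_1,b_2$ be the non-zero eigenvalues of $\pm(I+\bar\Theta)^{-1/2}V(I+\bar\Theta)^{-1/2}$. They satisfy $|b_l|\le a/(1-\epsilon)$. Then $\log\Lambda_\pm$ is distributed as
$$-\frac12\sum_{l=1}^2\big\{T\log(1-b_l)+b_l\chi^2_{T,l}\big\},$$
with independent $\chi^2_T$ variables. Its mean is at most $(1+o(1))L(1-2\epsilon)^2/(1-\epsilon)^2$, and its variance is $O(L)$. Since $\pi_s\le e^{-L}$, Chebyshev's inequality shows that $\pi_s\Lambda_\pm\to0$ in $P_\pm$-probability, uniformly. Therefore
$$\mathbb E(\tilde\Theta_{ij}-\bar\Theta_{ij})^2\ge(1-o(1))a^2\pi_s.$$

Sum over the $q_s(q_s-1)$ ordered pairs of each cell. By (A.12) and (A.11), the Bayes risk of every estimator is at least
$$(1-o(1))\frac{(1-2\epsilon)^2(1-\epsilon)}{(1+\epsilon)^2}\,\tau\sum_sq_sv_sM_s\ \ge\ \tau\sum_iv_iM_i-C\epsilon p\tau-o(p\tau).\tag{A.13}$$
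Under $KL$, half of this bound holds. Letting $\epsilon\downarrow0$ completes the proof. ∎

### A.3. Proof of Proposition 1

Take any $\eta$ satisfying (A.1), and put $W=\hat\Omega_w^{-1}$. The first-order conditions give $|\hat\Sigma_{ij}-W_{ij}|\le w_i+w_j$. With $A$ from Lemma 4,
$$\langle\hat\Sigma-W,A\rangle\le2\sum_iw_id_i(A)\le(1+\eta)(1-\delta)\tau\sum_i\sigma_i^4.$$
Subtracting this from the lower bound on $\mathbb E\langle\Xi,A\rangle$ gives $\mathbb E\langle W-\Sigma_0,A\rangle\ge c\delta p\tau$.

Since $\|A\|=o(1)$ and $\|A\|_F^2=o(p\tau)$, Lemma 1 gives, for every fixed $\epsilon>0$,
$$c\delta p\tau\le\epsilon\,\mathbb EJ(\hat\Omega_w,\Omega_0)+o(p\tau).$$
As $\epsilon$ is arbitrary, the claim follows. ∎

### A.4. Proof of Proposition 2

Constants may now depend on $\gamma$ and $\lambda_0$. Assumption 1 holds, $L^{-4}=o(\tau)$, $m\le L$, and
$$m\tau/2=\tau^2/(2\lambda)\to\gamma/\lambda_0.$$
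Take any $\eta$ satisfying (A.1). In both parts, Lemma 4 gives $\|A\|\le(1+o(1))\tau$.

(a) By (2.2) and (A.10),
$$\langle\hat\Sigma-\hat W,A\rangle\le(1+\eta)p\sqrt{2\lambda}=\big(\sqrt{\lambda_0/\gamma}+o(1)\big)p\tau.$$
Hence $\mathbb E\langle\hat W-\Sigma_0,A\rangle\ge cp\tau$. Lemma 1 with $\epsilon=2\kappa\tau$ gives $cp\tau\le2\kappa\tau\,\mathbb EJ+CpL^{-10}$, which proves the claim.

(b) Inequalities (A.7) and (A.8) hold for every $\lambda>0$ and every $\eta$ satisfying (A.1). Here they give $\mathbb EU\le o(p)$. Moreover, $\|N\|\le\gamma/\lambda_0+o(1)$ and $\|N\|_F^2=o(p)$.

Choose $\epsilon_1>0$ and $\epsilon_2>\gamma/\lambda_0$ with $\epsilon_1+\epsilon_2<1$. Apply Lemma 1 with $\kappa=1$, using $\epsilon_1$ for $R$ and $\epsilon_2$ for $N$. On the event of Lemma 2,
$$(1-\epsilon_1-\epsilon_2)\Psi\le U+o(p).$$
The complement is treated as in Section A.1, which used only $p^{-2}\le\lambda\le1$ and $m\tau=O(1)$. Thus $\mathbb EJ\le\mathbb E\Psi=o(p)$. ∎
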